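# Accelerating Triangular Loops via Monotonicity: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frohn and Giesl accelerate a loop if its guard consists of three layers that are alternately increasing and decreasing. Other loops are first split by adding invariants to the guard. We determine how far this method reaches with any number $\ell\ge2$ of layers, when the added constraints are conjunctions of inequations over the existing variables. Let $d$ be the degree of the guard's closed form in the iteration counter. With polynomial inequations, all triangular loops of degree at most $d$ can be accelerated exactly if and only if $d<2^{\ell-1}$. With linear inequations, the threshold for linear unipotent loops is $d<\ell$. In particular, a linear loop with five variables defeats the original method even with polynomial invariants of arbitrary degree. We also show that each additional layer shortens some non-termination proofs by a non-elementary amount.

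## I. Introduction

Loop acceleration replaces a loop by a transition that performs $k$ iterations at once. The main difficulty is to ensure that the guard holds in all of these iterations. Kroening, Lewis, and Weissenbacher [2] do so for guards that can only change from true to false. Frohn and Giesl [1] admit three *layers*: an invariant, a part that is decreasing relative to it, and a part that is invariant relative to both. The later calculus of Frohn and Fuhs [3, 4] admits any number of layers.

Many guards do not have this form. Therefore, [1] chains loops with themselves and splits them by synthesized linear invariants, and it proposes non-linear invariants as future work. These transformations make the method hard to assess. It is easy to write down a guard with too many layers, but a suitable splitting might remove the need for them. To our knowledge, no lower bound was known that accounts for all splittings.

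We prove such bounds and show that they are tight. Sect. II fixes the proof system. It permits any strategy, including nested acceleration, but added constraints must be conjunctions of polynomial inequations without fresh variables. Our results are as follows.

(a) With polynomial invariants, $\lfloor\log_2d\rfloor+2$ layers suffice to accelerate all triangular loops of degree at most $d\ge1$ exactly, and fewer do not (Sects. III and IV). So non-linear invariants make the three layers of [1] complete up to degree 3, but not for degree 4.

(b) With linear invariants, the corresponding number for linear unipotent loops is $d+1$. So the reach of [1] ends at degree 2. Moreover, $2^d$ cases can be necessary regardless of the number of layers.

(c) For each $\ell\ge2$, there are programs whose non-termination proofs have polynomial size with $\ell+1$ layers, but non-elementary size with $\ell$ layers (Sect. V). Here, the size counts the derived transitions and not the model of the final guard.

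The lower bounds depend on guards being conjunctions: with disjunctions inside a guard, two layers are as good as any number (Sect. IV-C). Related work is discussed in Sect. VI, and the proofs are given in the appendix.

## II. Preliminaries

We use the program model of [1]. A *program* is a finite set of *transitions* $\mathsf f(\boldsymbol x)\to\mathsf g(\boldsymbol t)\ [\psi]$ whose variables range over $\mathbb Z$. The *guard* $\psi$ is a *constraint*, i.e., a finite conjunction of inequations. Equations abbreviate two inequations. Runs begin at the function symbol $\mathsf{start}$.

A *simple loop* has the form $\mathsf f(\boldsymbol x)\to\mathsf f(a(\boldsymbol x))\ [\psi]$, and $a$ is its *update*. We write $\mathrm{up}(\varphi)$ for $\varphi(a(\boldsymbol x))$. Variables that are not arguments are unaffected by $\mathrm{up}$. A *state* is an integer argument vector. The *orbit* of a state $\boldsymbol x$ is $(a^t(\boldsymbol x))_{t\in\mathbb N}$, irrespective of the guard.

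**Definition 1 (Triangular Loops).** A simple loop is *triangular* if its guard is a polynomial constraint over $\boldsymbol x$ and $a(\boldsymbol x)_i=\lambda_ix_i+q_i$, where $\lambda_i\in\mathbb Z$ and $q_i$ is an integer polynomial in the variables $x_j$ with $j>i$. It is *linear unipotent* if, moreover, all $\lambda_i$ are 1 and the guard and all $q_i$ are linear (constant terms are allowed).

Solving the recurrences one variable at a time gives closed forms for such loops (cf. [5]). For each $u\in\mathbb Q[\boldsymbol x]$ there are $k_0\geq 1$, a finite set $\Lambda\subset\mathbb Z\setminus\{0\}$, and $P_\lambda\in\mathbb Q[\boldsymbol x,k]$ with

$$u(a^k(\boldsymbol x))=\sum_{\lambda\in\Lambda}\lambda^kP_\lambda(\boldsymbol x,k)\qquad\text{for all }k\ge k_0.\tag{1}$$

The *degree* of the loop is the largest degree in $k$ of any $P_\lambda$, taken over all inequations $u>0$ and $u\ge0$ of the guard. For linear unipotent loops, (1) holds for all $k\ge0$ with $\Lambda=\{1\}$.

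**Example 2 (Difference Loops).** For $d\ge1$, let

$$\alpha_d:\quad\mathsf f(x_0,\dots,x_d)\to\mathsf f(x_0+x_1,\ \dots,\ x_{d-1}+x_d,\ x_d)\quad[x_0>0].$$

Its update is invertible, and $a^t(\boldsymbol x)_j=\sum_h\binom thx_{j+h}$ for all $t\in\mathbb Z$. So $\alpha_d$ is linear unipotent of degree $d$. Let $\Delta P(t)=P(t+1)-P(t)$. For a polynomial $P$ of degree $d$, the update maps $(\Delta^jP(t))_{0\le j\le d}$ to $(\Delta^jP(t+1))_{0\le j\le d}$.

For a constraint $\varphi=\varphi_1\wedge\dots\wedge\varphi_\ell$, we call the constraints $\varphi_i$ its *layers*. They may be empty. We write $\varphi_{<i}$ and $\varphi_{\le i}$ for the conjunctions of the first $i-1$ and $i$ layers.

**Definition 3 ($\ell$-Monotonicity).** The constraint $\varphi$ is *$\ell$-monotonic* for $a$ if the following implications are valid:

$$\varphi_{<i}\wedge\varphi_i\implies\mathrm{up}(\varphi_i)\quad(i\text{ odd}),\qquad\quad\varphi_{<i}\wedge\mathrm{up}(\varphi_i)\implies\varphi_i\quad(i\text{ even}).$$

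For a simple loop with such a guard, $\textbf{Accelerate}_\ell$ yields

$$\mathsf f(\boldsymbol x)\to\mathsf f(a^k(\boldsymbol x))\quad\Big[k>0\wedge\bigwedge_{i\text{ odd}}\varphi_i\wedge\bigwedge_{i\text{ even}}\mathrm{up}^{k-1}(\varphi_i)\Big]$$

with a fresh variable $k$. By induction on the layers, this guard holds iff the loop can perform $k>0$ iterations (cf. [3, Thms. 5, 7, 8]). The processor of [1] is $\textbf{Accelerate}_3$, with the layers $\varphi_{si},\varphi_{md},\varphi_{ci}$.

**Example 4 (Ex. 2 continued).** The following strengthening of the guard of $\alpha_4$ is 4-monotonic:

$$\underbrace{x_4<0}_{\varphi_1}\ \wedge\ \underbrace{x_3>0\wedge x_2<0}_{\varphi_2}\ \wedge\ \underbrace{x_1<0}_{\varphi_3}\ \wedge\ \underbrace{x_0>0}_{\varphi_4}.$$

We also use the other processors of [1]. **Chain** composes two consecutive transitions $\alpha,\beta$ to $\alpha\circ\beta$. **Strengthen** adds a constraint to a guard. **Nonterm** and **Fixpoint** turn a simple loop into a transition to a special symbol $\omega$. All we need about these two is that they only lead to $\omega$ from states where the loop can be iterated forever, and that **Nonterm** applies to loops with an empty guard.

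**Definition 5 (Derivations).** An *$\ell$-derivation* from a program $\mathcal T$ is a finite sequence of transitions, each of which belongs to $\mathcal T$ or results from earlier ones by **Chain**, **Strengthen**, $\textbf{Accelerate}_\ell$, **Nonterm**, or **Fixpoint**. Here, **Strengthen** may add any conjunction of polynomial inequations with integer coefficients over the variables of the transition. The derivation is *linear* if all added inequations are linear.

A derivation from $\{\alpha\}$ *captures* the simple loop $\alpha$ if, whenever $\mathsf f(\boldsymbol x)\to_\alpha^+\mathsf f(\boldsymbol x')$, one of its transitions leads from $\mathsf f(\boldsymbol x)$ to $\mathsf f(\boldsymbol x')$ in a single step.

So capturing a loop means accelerating it without losing any evaluation. Every finite run of the algorithm of [1] produces a linear 3-derivation. Our main result combines Thms. 9, 12, 15, and 18 below.

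**Theorem 6 (Power of $\ell$ Layers).** *Let $\ell\ge2$ and $d\ge1$.*

1. *Every triangular loop of degree at most $d$ is captured by an $\ell$-derivation iff $d<2^{\ell-1}$.*
2. *Every linear unipotent loop of degree at most $d$ is captured by a linear $\ell$-derivation iff $d<\ell$.*

Both directions use the following view of layers.

**Definition 7 (Cells).** Let $(\boldsymbol z_t)_{t\in T}$ be a family of points indexed by *times* $T\subseteq\mathbb R$, and let $\varphi$ be a polynomial constraint with $\ell$ layers. Put $I_0=T$ and $I_i=\{t\mid\boldsymbol z_t\models\varphi_{\le i}\}$. Then $\varphi$ is an *$\ell$-cell* along the family if $I_i$ is a final segment of $I_{i-1}$ for odd $i$ and an initial segment for even $i$. Segments may be empty. It is an $\ell$-cell *for $a$* if it is one along every orbit of $a$.

The following properties are immediate.

- **(C1)** An $\ell$-monotonic polynomial constraint is an $\ell$-cell. Cells remain cells if $T$ is replaced by a subset or if empty layers are appended.
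- **(C2)** The layerwise conjunction of $\ell$-cells is an $\ell$-cell.
- **(C3)** Suppose we add inequations to an $i$-cell, each of which always cuts out a final segment of $I_i$ or always cuts out an initial one. Then we obtain an $(i+1)$-cell, by putting each of them into layer $i$ or $i+1$ according to parity.

## III. Defeating All Splittings

Sect. III-A reduces lower bounds for derivations to statements about single guards. We then treat linear invariants (Sect. III-B) and polynomial invariants (Sect. III-C).

### A. Uncovered Steps

Let $\mathcal T$ be a program whose transitions use no variables except their arguments. Assume that the only cycle through $\mathsf f$ in its control flow graph is a triangular loop $\alpha$ with update $a$. Fix a derivation from $\mathcal T$ with at most $s$ transitions.

A transition is *plain* if it was obtained by **Chain** and **Strengthen** alone. A *piece* is a plain simple loop at $\mathsf f$ that the derivation accelerates. Its update is $a^m$ for some $1\le m\le2^s$. Its guard is an $\ell$-cell for $a^m$ that implies the guard of $\alpha$.

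Each application of a derived transition *unfolds* to a finite $\mathcal T$-evaluation: **Chain** concatenates two unfoldings, acceleration concatenates $k$ of them, and the results of **Nonterm** and **Fixpoint** unfold to the empty evaluation. A step is *uncovered* if it uses $\alpha$ and starts in a state that violates the guards of all pieces.

**Lemma 8 (Uncovered Steps).** *No unfolding contains more than $2^s$ consecutive uncovered steps.*

So it suffices to find long evaluations that avoid all pieces. On such evaluations, nested acceleration does not help either.

### B. Linear Invariants

If $|x_0|\gg\dots\gg|x_d|\gg1$, a linear inequation only tests the sign of a single variable. To explain why the sign of $x_j$ is monotonic in $\alpha_d$, a guard must also test the sign of $x_{j+1}$, in the same or an earlier layer. These two signs determine the parity of the layer of $x_j$.

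**Theorem 9 (Linear Lower Bound).** *Let $d\ge1$. If a linear $\ell$-derivation captures $\alpha_d$, then $\ell\ge d+1$ and the derivation has at least $2^d$ pieces.*

### C. Polynomial Invariants

Polynomials are much harder to defeat, since they can express the quantities that are preserved along an orbit. We therefore compare states on a single orbit, chosen to be symmetric to each other.

Let $\ell\ge2$ and $d=2^{\ell-1}$. For $\boldsymbol c\in\mathbb Z^\ell$, define

$$P_{\boldsymbol c}(t)=-\prod_{\eta\in\{\pm1\}^{\ell-1}}\Big(t-\sum_{i<\ell}\eta_ic_i\Big),\qquad X(\boldsymbol c)=\big(\Delta^jP_{\boldsymbol c}(c_1+\dots+c_\ell)\big)_{0\le j\le d}.$$

The components of $X$ are integer polynomials of degree at most $d$, and the last one is $-d!$. The polynomial $P_{\boldsymbol c}$ depends neither on $c_\ell$ nor on the signs of the $c_i$. So changing these only moves $X(\boldsymbol c)$ forwards or backwards in time.

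Let $w=(-1,+1,-1,\dots)\in\{\pm1\}^\ell$. For positive integers $b_1,\dots,b_\ell$, the *hard states* are

$$\boldsymbol z_y=X(w_1b_1,\dots,w_{\ell-1}b_{\ell-1},\,w_\ell\,y)\qquad(1\le y\le b_\ell).$$

The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 10 (Hard States).** *Let $a$ be the update of $\alpha_d$, and let $b_i>2b_{i+1}$ for all $i<\ell$.*

1. *The states $\boldsymbol z_1,\dots,\boldsymbol z_{b_\ell}$ satisfy $x_0>0$. They are consecutive on an orbit of $a$, in this order if $\ell$ is even and in the reverse order if $\ell$ is odd.*
2. *Let $\varphi$ be an $\ell$-cell for $a^m$ with integer coefficients that implies $x_0>0$. Let the integers $D\ge1$ and $H\ge2$ bound the degree and the norm of $g\circ X$ for each inequation $g>0$ or $g\ge0$ of $\varphi$. If*
$$b_\ell\ge H+m\qquad\text{and}\qquad b_i>H\,b_{i+1}^D\ \text{ for all }i<\ell,\tag{2}$$
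*then no $\boldsymbol z_y$ with $H<y\le b_\ell$ satisfies $\varphi$.*

To see why, consider one state for each sign vector $\varepsilon\in\{\pm1\}^\ell$ of $\boldsymbol c$. Time orders these $2^\ell$ states lexicographically. By (2), each $g\circ X$ has the sign of a single term. Hence a *conjunction* of inequations selects an affine subspace of $\{\pm1\}^\ell\cong\mathbb F_2^\ell$, whose size is a power of two. Since each layer also selects a segment, it can only extend a prefix of $\varepsilon$ by a block of equal signs. Then $\ell$ layers cannot isolate the alternating vector $w$.

**Example 11 (Ex. 4 continued).** For $\ell=3$, the roots of $P_{\boldsymbol c}$ are $\pm b_1\pm b_2$. The eight states occur in the following order.

| $\varepsilon$ | −−− | −−+ | −+− | −++ | +−− | +−+ | ++− | +++ |
|---|---|---|---|---|---|---|---|---|
| $x_0>0$ | no | yes | **yes** | no | no | yes | yes | no |

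Suppose that a 3-cell contains the third state. Its first layer keeps the last 1, 2, 4, or 8 states, so it keeps all of them. Its second layer keeps the first 4 or 8. Its third layer keeps a final segment of these that contains the third state, and hence also the fourth. But the fourth state violates the guard.

In contrast, if $b_1\gg b_2\gg b_3$, then all hard states satisfy the 4-monotonic constraint of Ex. 4.

**Theorem 12 (Polynomial Lower Bound).** *Let $\ell\ge2$ and $d=2^{\ell-1}$. For every $\ell$-derivation from $\{\alpha_d\}$ with $s$ transitions and every $N\geq 1$, there is an evaluation of $N$ steps with $\alpha_d$ such that the derived transitions need at least $N/2^s$ steps to connect its endpoints. In particular, no $\ell$-derivation captures $\alpha_d$.*

So in the worst case, the derivation only saves a constant factor, as unrolling does.

The bound extends to the calculus of [3, 4], which processes a guard in steps. Two of its rules handle a constraint that is increasing or decreasing relative to the part processed so far. Two further rules (*eventual* increase and decrease) handle inequations $e>0$ for which $e\le\mathrm{up}(e)$, respectively $e\ge\mathrm{up}(e)$, is increasing relative to that part.

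**Corollary 13 (Eventual Monotonicity).** *Let $r\ge1$. Replace $\textbf{Accelerate}_\ell$ in Def. 5 by acceleration with at most $r$ applications of these four rules. Then no derivation captures $\alpha_{4^r}$.*

## IV. Splitting Loops into Monotonic Pieces

For the matching upper bounds, it is enough to cover almost all of each orbit by cells.

**Lemma 14 (Cells Suffice).** *Let $\alpha$ be a triangular loop with update $a$ and guard $\psi$. Suppose that there are finitely many $\ell$-cells for $a$ that imply $\psi$, and a constant $E$ such that each orbit has at most $E$ times where $\psi$ holds but none of the cells does. Then an $\ell$-derivation captures $\alpha$. It can be chosen linear if $a$, $\psi$, and the cells are linear.*

### A. Lowering the Degree by One

Splitting on the signs of all iterated differences of the guard costs one layer per degree. This is a discrete form of Thom's lemma [7].

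**Theorem 15 (Linear Upper Bound).** *Every linear unipotent loop of degree at most $d$ is captured by a linear $(d+1)$-derivation.*

### B. Halving the Degree

With non-linear constraints, the roots of a polynomial can be separated by polynomials of half its degree.

**Lemma 16 (Halving).** *Let $W\in\mathbb R[\tau]$ be squarefree of degree $e\ge1$. There are non-zero polynomials $U,V$ of degree at most $e/2$ with $U\equiv VW'\pmod W$. For each such pair and all real roots $\rho<\rho'$ of $W$, the product $UV$ has a root in $[\rho,\rho']$.*

We apply this recursively to polynomials whose coefficients depend on parameters $\boldsymbol q$. Later, $\boldsymbol q$ will consist of quantities that the loop preserves, and $\tau$ will increase by one in each iteration.

**Lemma 17 (Parametric Cells).** *Let $r\ge0$, and let $F\subset\mathbb Q[\boldsymbol q,\tau]$ be a finite set of polynomials of degree less than $2^r$ in $\tau$. Then the real $(\boldsymbol q,\tau)$-space is covered by finitely many constraints with rational coefficients such that each of them is an $(r+1)$-cell along all lines $((\boldsymbol q,\tau))_{\tau\in\mathbb R}$, and every element of $F$ has constant sign ($-$, $0$, or $+$) on each of them.*

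Exponentials in (1) need no further layer. At all but boundedly many times, one summand dominates, and this can be certified by comparing quadratic forms whose ratios are monotonic everywhere.

**Theorem 18 (Polynomial Upper Bound).** *Let $\ell\ge2$. Every triangular loop of degree less than $2^{\ell-1}$ is captured by an $\ell$-derivation.*

### C. Admitting Disjunctions

A disjunctive guard can be replaced by several transitions without changing the runs of a program. For acceleration, however, the two presentations are very different.

**Theorem 19 (Collapse).** *Every $\ell$-cell for $a$ is equivalent to a formula $\chi_1\wedge\chi_2$, where $\chi_1,\chi_2$ are Boolean combinations of its inequations such that $\chi_1\implies\mathrm{up}(\chi_1)$ and $\mathrm{up}(\chi_2)\implies\chi_2$ are valid.*

## V. Proving Non-Termination

To prove non-termination, one need not capture a loop. A single evaluation through it suffices, and any finite evaluation can be unrolled. Nevertheless, the hierarchy reappears in the size of proofs.

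An *$\ell$-proof* for $\mathcal T$ is an $\ell$-derivation from $\mathcal T$ that contains a transition from $\mathsf{start}$ to $\omega$ with a satisfiable guard. Its *size* is the total length of its transitions, where polynomials are written with $+$, $-$, $\cdot$ and numbers in binary. A model of the final guard is not counted. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

**Theorem 20 (Non-Elementary Gap).** *Fix $\ell\ge2$. There are non-terminating programs $\mathcal T_n$ ($n\ge2$) with $O(n)$ transitions and a fixed number of variables, whose loops are linear and not nested, such that*

1. *$\mathcal T_n$ has an $(\ell+1)$-proof of size polynomial in $n$, and*
2. *every $\ell$-proof for $\mathcal T_n$ has size $\Omega(\mathrm{tow}(n-1))$.*

The program computes huge values $b_1,\dots,b_\ell$ with loops that are easy to accelerate. It then enters $\alpha_{2^{\ell-1}}$ at a hard state, using one polynomial assignment, and diverges after leaving this loop. A short proof has only small coefficients and degrees, so Lemma 10 applies to all of its pieces.

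## VI. Conclusion and Related Work

### A. Conclusion

Passing from linear to polynomial invariants reduces the number of layers needed for degree $d$ from $d+1$ to $\lfloor\log_2d\rfloor+2$. No inference technique for conjunctive polynomial invariants over the existing variables can do better. For the three layers of [1], non-linear invariants therefore gain exactly one degree.

### B. Related Work

The closest work is that of Frohn [3] and Frohn and Fuhs [4]. Acceleration with arbitrarily many layers is an instance of their calculus. Moreover, [3] gives a guard that needs the third layer of [1], and one to which [1] does not apply (Example 4 there). These examples concern the guard as given, whereas our bounds range over all ways of chaining and splitting it. Splitting loops to avoid disjunctive invariants also appears in [11].

Related hierarchies are known for other proof rules. Ben-Amram and Genaim [9] bound the depth of multiphase ranking functions from below, and Platzer [10] shows that auxiliary invariants cannot be eliminated from proofs about differential equations. See [12] for a survey of methods for linear programs. Recent undecidability results for linear-constraint loops over $\mathbb Z$ [13, 14] limit every method, but they do not separate $\ell$ layers from $\ell+1$.

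Several ingredients come from real algebra. The sign vectors in Lemma 10 are a finite version of a *fan*, and the restriction that fans impose on conjunctions of inequations is central to Bröcker's theory of basic semialgebraic sets [6]. Here we place a fan on one orbit so that time orders it lexicographically. The pair $U,V$ in Lemma 16 comes from classical rational function reconstruction [8], and the case analysis in Lemma 17 follows the usual pattern of real quantifier elimination [7].

### C. Future Work

Our lower bounds do not cover metering functions, added constraints with exponentials, or fresh variables that store information about the past. It would be interesting to determine how many fresh variables are needed to save a layer. We also do not know how many pieces are necessary with polynomial invariants.

## Appendix: Proofs

### Proof of Lemma 8

Let $\gamma$ be a loop that the derivation accelerates. We first show that every unfolding of $\gamma$ contains a step that is not uncovered. If $\gamma$ is plain, its first step qualifies: either it does not start at $\mathsf f$, or it starts in a state that satisfies the guard of the piece $\gamma$. Otherwise, since acceleration requires $k>0$, the unfolding contains an unfolding of a loop that was accelerated earlier. The claim follows by induction.

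Now we show by induction on $j$ that unfoldings of the $j$th transition have at most $2^j$ consecutive uncovered steps. This is clear for transitions of $\mathcal T$ and for **Strengthen**, **Nonterm**, and **Fixpoint**. For **Chain**, the bounds of the two parts add up. If $\gamma$ is accelerated, a block of uncovered steps cannot contain a whole unfolding of $\gamma$. So it meets at most two of them and has length at most $2\cdot2^{j-1}$. ∎

### Proof of Theorem 9

Let the derivation have $s$ transitions. The guards of its pieces are linear. Let $H\ge2$ bound the norms of their inequations. Call a state *graded* if $|x_d|>H$ and $|x_j|>H|x_{j+1}|$ for all $j<d$. On graded states, the truth of each non-constant inequation depends only on the sign of its *leading variable*, the one with the least index.

Fix $\sigma\in\{\pm1\}^{d+1}$ with $\sigma_0=1$, and start $\alpha_d$ at $x_j=\sigma_jB^{d+1-j}$. For large $B$, the first $2^s+1$ steps start in graded states with sign vector $\sigma$. This evaluation is the only one between its endpoints, since each step adds $x_d\ne0$ to $x_{d-1}$. As the derivation captures $\alpha_d$, the evaluation is an unfolding. By Lemma 8, the guard $\varphi$ of some piece holds at a graded state with sign vector $\sigma$. Let $a^m$ be the update of this piece.

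Let $L(j)$ be the first layer of $\varphi$ that has an inequation with leading variable $x_j$, or $\infty$ if there is none. A graded state satisfies $\varphi_{\le i}$ iff its signs agree with $\sigma$ at all $j$ with $L(j)\le i$. Since $\varphi$ implies $x_0>0$, we have $L(0)\le\ell$.

*Claim.* If $j<d$ and $L(j)=i\le\ell$, then $L(j+1)\le i$, and $i$ is odd iff $\sigma_{j+1}=\sigma_j$.

Let $\sigma'$ be any sign vector that agrees with $\sigma$ at all $h$ with $L(h)\le i$. Fix a multiple $T>H$ of $m$. Put $z_j=0$ and $z_h=\sigma'_hB^{d+1-h}$ for $h\ne j$. As $B\to\infty$,

$$a^{\pm T}(\boldsymbol z)_j=\pm Tz_{j+1}(1+o(1)),\qquad a^{\pm T}(\boldsymbol z)_h=z_h(1+o(1))\quad(h\ne j).$$

So for large $B$, both states are graded, and they lie on one orbit of $a^m$. Both satisfy $\varphi_{<i}$. Exactly one satisfies $\varphi_i$, namely the one where $x_j$ has sign $\sigma_j$. As $\varphi$ is a cell, this is the later state iff $i$ is odd. In the later state, $x_j$ has sign $\sigma'_{j+1}$. Hence $i$ is odd iff $\sigma'_{j+1}=\sigma_j$.

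If $L(j+1)>i$, both values of $\sigma'_{j+1}$ would be admissible, which is impossible. Taking $\sigma'=\sigma$ completes the proof of the claim.

By the claim, all $L(j)$ are finite. So $\varphi$ holds at no graded state with a different sign vector, and the $2^d$ choices of $\sigma$ require different pieces.

Finally, choose $\sigma$ such that $\sigma_{j+1}=\sigma_j$ iff $d-j$ is even. Then $L(d-1)\le\dots\le L(0)$ have alternating parities, and $L(d-1)$ is even. Thus $\ell\ge L(0)\ge d+1$. ∎

### Proof of Lemma 10

Let $P=P_{\boldsymbol b}$. For $\varepsilon\in\{\pm1\}^\ell$ and $1\le y\le b_\ell$, put

$$\boldsymbol c(\varepsilon,y)=(\varepsilon_1b_1,\dots,\varepsilon_{\ell-1}b_{\ell-1},\varepsilon_\ell y),\qquad t(\varepsilon,y)=\sum_{i<\ell}\varepsilon_ib_i+\varepsilon_\ell y.$$

Then $X(\boldsymbol c(\varepsilon,y))=(\Delta^jP(t(\varepsilon,y)))_j$. We order sign vectors lexicographically. Since $b_i>b_{i+1}+\dots+b_\ell$,

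$$\varepsilon<\varepsilon'\quad\text{implies}\quad t(\varepsilon,y)<t(\varepsilon',y')\quad\text{for all }1\le y,y'\le b_\ell.\tag{3}$$

For the same reason, the root $\sum_{i<\ell}\eta_ib_i$ of $P$ exceeds $t(\varepsilon,y)$ iff either $\eta>(\varepsilon_1,\dots,\varepsilon_{\ell-1})$, or these vectors are equal and $\varepsilon_\ell=-1$. The number of vectors $\eta$ of the first kind is odd iff $\varepsilon_{\ell-1}=-1$. Hence

$$\operatorname{sgn}P(t(\varepsilon,y))=-\varepsilon_{\ell-1}\varepsilon_\ell.\tag{4}$$

As $w_{\ell-1}w_\ell=-1$, the first part follows.

For the second part, suppose that $\boldsymbol z_y\models\varphi$ with $H<y\le b_\ell$. Since $b_\ell\ge H+m$, we can choose integers $H<y_\varepsilon\le b_\ell$ with $y_w=y$ such that all times $t(\varepsilon,y_\varepsilon)$ are congruent modulo $m$. The states $\boldsymbol z^\varepsilon=X(\boldsymbol c(\varepsilon,y_\varepsilon))$ then lie on one orbit of $a^m$, in lexicographic order by (3). Let

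$$A_i=\{\varepsilon\mid\boldsymbol z^\varepsilon\models\varphi_{\le i}\},\qquad A_0=\{\pm1\}^\ell.$$

All these sets contain $w$. By (C1), $A_i$ is a final segment of $A_{i-1}$ for odd $i$ and an initial segment for even $i$.

*Each $|A_i|$ is a power of two.* Let $G=g\circ X$ for an inequation of $\varphi$. If $G=0$, the inequation holds at all $\boldsymbol z^\varepsilon$, because it holds at $\boldsymbol z^w$. Otherwise, let $\boldsymbol c^{\boldsymbol e}$ be the lexicographically largest monomial of $G$. Let $\boldsymbol c^{\boldsymbol e'}$ be another one, and let $j$ be the first index where they differ, so that $e'_j<e_j$. At $\boldsymbol c=\boldsymbol c(\varepsilon,y_\varepsilon)$, the ratio $|\boldsymbol c^{\boldsymbol e'}/\boldsymbol c^{\boldsymbol e}|$ is at most $b_{j+1}^D/b_j$ if $j<\ell$, and at most $1/y_\varepsilon$ if $j=\ell$. Both bounds are less than $1/H$.

Since $G$ has integer coefficients and norm at most $H$, it has the sign of its leading term. So the inequation holds at $\boldsymbol z^\varepsilon$ iff $\prod_j\varepsilon_j^{e_j}$ has a prescribed value. This is an affine equation over $\mathbb F_2$. Hence $A_i$ is a non-empty affine subspace, and its size is a power of two.

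*Each $A_i$ with $i\ge1$ consists of all extensions of a prefix of $w$ of length at most $i-1$.* Consider the set of all extensions of some prefix. A final segment whose size is a power of two is obtained by appending a block of signs $+1$ to that prefix. An initial segment of such a size is obtained by appending a block of signs $-1$. Since $w\in A_i$, the new prefix is again a prefix of $w$. In the first layer the block is empty, as $w_1=-1$. In every later layer it has length at most one, as $w$ alternates.

Thus $A_\ell$ also contains the vector $w'$ that differs from $w$ only in its last sign. By (4), $\boldsymbol z^{w'}$ has $x_0<0$. This contradicts the assumption that $\varphi$ implies $x_0>0$. ∎

### Proof of Theorem 12

Choose $D$ and $H$ as in Lemma 10 for the guards of all pieces at once. Put $b_\ell=H+2^s+N$, and choose $b_{\ell-1},\dots,b_1$ according to (2). By Lemma 10, the steps starting at $\boldsymbol z_y$ for $H<y\le H+N$ form an evaluation of $N$ uncovered steps. It is the only $\alpha_d$-evaluation between its endpoints, because each step decreases $x_{d-1}$ by $d!$. So any evaluation with derived transitions between these endpoints unfolds to it. By Lemma 8, each of its steps accounts for at most $2^s$ of the $N$ steps. ∎

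### Proof of Corollary 13

We show that a polynomial guard processed by $r$ rule applications is a finite disjunction of $(2r+1)$-cells. The empty constraint is a 1-cell. Suppose that the part processed so far is a finite disjunction of $i$-cells, and consider one of them.

For the first two rules, the new constraint cuts out a final or an initial segment of $I_i$. It can therefore be put into layer $i$ or $i+1$.

For the other two rules, split on the respective comparison of $e$ and $\mathrm{up}(e)$, for each new inequation $e>0$. The comparison cuts out a final segment and its negation an initial one, so (C3) yields $(i+1)$-cells. On each of these, every $e$ is monotonic in a fixed direction. So adding the inequations $e>0$ yields $(i+2)$-cells.

Lemma 8 remains valid, since the accelerated transitions still perform $k>0$ iterations of the loop. Now argue as for Theorem 12 with $\ell=2r+1$, applying Lemma 10 to all cells of all pieces. ∎

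### Proof of Lemma 14

Let $\varphi$ be one of the cells. Add $\psi$ to its last layer, which does not change any $I_i$. Define $\varphi^*$ by the layers

$$\varphi_i^*=\bigwedge_{j=0}^{\ell-i}\mathrm{up}^j(\varphi_i).$$

We check that $\varphi^*$ is $\ell$-monotonic. Let $\boldsymbol x\models\varphi^*_{<i}$. Along the orbit of $\boldsymbol x$, the times $0,\dots,\ell-i+1$ then belong to $I_{i-1}$. If $i$ is odd and $\boldsymbol x\models\varphi^*_i$, the first of them belongs to $I_i$. If $i$ is even and $a(\boldsymbol x)\models\varphi^*_i$, the last one does. In both cases all of them belong to $I_i$, so $\varphi^*_i$ holds at $\boldsymbol x$ and at $a(\boldsymbol x)$.

Hence we can strengthen the guard of $\alpha$ to $\varphi^*$ and accelerate. Along any orbit, $I_\ell$ is an interval, and $\varphi^*$ holds on all of it except possibly its last $\ell-1$ elements.

So if there are $p$ cells, the steps of any finite evaluation are covered by $p$ intervals that can be accelerated and at most $E+p(\ell-1)$ further steps. Traverse the evaluation by jumping past the current interval (or to the end of the evaluation) whenever possible, and by using $\alpha$ otherwise. This takes at most $E+p\ell$ steps. Chaining all sequences of at most this many transitions captures $\alpha$. ∎

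### Proof of Theorem 15

Over $\mathbb Z$, we may write each inequation of the guard as $u_0>0$. Put $u_{j+1}=\mathrm{up}(u_j)-u_j$. These polynomials are linear, and $u_d$ is constant along orbits. Take $u_0>0$ and, for each $1\le j\le d$, one of $u_j>0$ and $u_j\le0$.

The inequation for $u_d$ is a 1-cell. On any interval of times where the inequation for $u_{j+1}$ holds, $u_j$ is monotonic in a direction fixed by that inequation. So $d$ applications of (C3) show that the conjunction is a $(d+1)$-cell. The disjunction over all choices is equivalent to $u_0>0$. Combine the inequations of the guard by (C2) and apply Lemma 14 with $E=0$. ∎

### Proof of Lemma 16

The congruence is a homogeneous system of $e$ linear equations in $2\lfloor e/2\rfloor+2>e$ coefficients. So it has a solution $(U,V)\ne(0,0)$. Both degrees are less than $e$, and $W'$ is invertible modulo $W$. Hence $U=0$ iff $V=0$, so both are non-zero.

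At each root of $W$ we have $UV=V^2W'$. At two consecutive real roots, $W'$ has opposite signs. So the product of the two values of $UV$ is at most 0, and $UV$ has a root in the closed interval between them. ∎

### Proof of Lemma 17

We use induction on $r$. Conditions on $\boldsymbol q$ alone are constant along each line and can always be added to the first layer. This settles $r=0$. For the step from $r$ to $r+1$, it suffices by (C2) to treat one polynomial $Q$ of degree less than $2^{r+1}$ in $\tau$. A subscript $\boldsymbol q$ denotes specialization.

Compute the squarefree part of $Q$ by Euclid's algorithm, and then a pair as in Lemma 16 by Gaussian elimination. Treat $\boldsymbol q$ as parameters, and branch on the sign whenever a polynomial in $\boldsymbol q$ is tested for zero. This gives finitely many cases, each a conjunction of sign conditions on $\boldsymbol q$.

If $Q_{\boldsymbol q}$ is constant in a case, it remains to split on its sign. In every other case, clearing denominators gives $W,U,V\in\mathbb Q[\boldsymbol q,\tau]$, where $U$ and $V$ have degree less than $2^r$ in $\tau$. For all $\boldsymbol q$ in that case:

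- $W_{\boldsymbol q}$ is squarefree and has the same roots as $Q_{\boldsymbol q}$.
- $U_{\boldsymbol q}V_{\boldsymbol q}$ is non-zero and has a root in the closed interval between any two distinct real roots of $W_{\boldsymbol q}$.

By induction, the case is covered by $(r+1)$-cells on which $U$ and $V$ have constant signs. Consider one of them, with the case condition in its first layer. Let $J_{\boldsymbol q}$ be the interval of those $\tau$ where it holds.

The interval $J_{\boldsymbol q}$ contains at most one root of $W_{\boldsymbol q}$. Otherwise, $U_{\boldsymbol q}$ or $V_{\boldsymbol q}$ would vanish somewhere on $J_{\boldsymbol q}$. As its sign is constant, it would vanish on this whole interval of positive length, although it is a non-zero polynomial.

The roots of $W_{\boldsymbol q}$ are simple. So there is $\sigma\in\{\pm1\}$ such that $\operatorname{sgn}(\sigma W_{\boldsymbol q})$ is non-decreasing on $J_{\boldsymbol q}$. The three subsets of $J_{\boldsymbol q}$ where $\sigma W_{\boldsymbol q}$ is negative, zero, and positive are intervals, and $Q_{\boldsymbol q}$ has constant sign on each.

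For each choice of $\sigma$ and of these three signs, the set of $\boldsymbol q$ for which the choice is correct is first-order definable over the ordered field $\mathbb R$ without parameters. By Tarski's quantifier elimination [7], it is a finite union of conjunctions of sign conditions with rational coefficients. Split the cell accordingly in its first layer.

Finally, split each resulting cell by adding $\sigma W<0$, or $\sigma W>0$, or both $\sigma W\ge0$ and $\sigma W\le0$. Each of these inequations always cuts out an initial segment or always a final one. By (C3), we obtain $(r+2)$-cells on which $Q$ has constant sign. ∎

### Proof of Theorem 18

It suffices to capture $\alpha\circ\alpha$, since one further step with $\alpha$ can be added by chaining. This loop is triangular, its degree is not larger, and all bases in its closed forms are positive. So we assume $\Lambda\subset\mathbb Z_{>0}$. Let $d<2^{\ell-1}$ bound the degree.

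By (C2) and Lemma 14, it suffices to treat one inequation $u>0$ of the guard. We need finitely many $\ell$-cells that imply it and that miss only boundedly many of the times where it holds, on each orbit. The representation (1) is unique for every $\boldsymbol x$, so

$$P_\lambda(a(\boldsymbol x),k)=\lambda P_\lambda(\boldsymbol x,k+1).\tag{5}$$

*Step 1: a single summand.* Let $R=\sum_{j\le d}r_j(\boldsymbol x)k^j\in\mathbb Q[\boldsymbol x,k]$ satisfy (5) in place of $P_\lambda$. We show that $R(\boldsymbol x,0)>0$ is equivalent to a finite disjunction of $\ell$-cells.

For $0\le e\le d$ and $\sigma\in\{\pm1\}$, let $Y_{e,\sigma}$ be $\sigma r_e>0\wedge\bigwedge_{j>e}r_j=0$. By (5), its truth value is constant along orbits. For $e=0$, take the cell $Y_{0,1}$. For $e\ge1$, define on $Y_{e,\sigma}$

$$\tau(\boldsymbol x)=\frac{r_{e-1}(\boldsymbol x)}{e\,r_e(\boldsymbol x)},\qquad\sum_{j\le e}q_j(\boldsymbol x)\,t^j=\frac{R(\boldsymbol x,t-\tau(\boldsymbol x))}{\sigma r_e(\boldsymbol x)}.$$

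By (5), $\tau(a(\boldsymbol x))=\tau(\boldsymbol x)+1$ and $q_j(a(\boldsymbol x))=q_j(\boldsymbol x)$. Moreover, $R(\boldsymbol x,0)$ has the sign of $Q=\sum_{j\le e}q_j\tau^j$.

Apply Lemma 17 with $r=\ell-1$ to $Q$, regarding the $q_j$ and $\tau$ as variables, and keep the cells where $Q$ is positive. Substitute the above rational functions, clear denominators by even powers of $r_e$, and add $Y_{e,\sigma}$ to the first layer. An orbit inside $Y_{e,\sigma}$ moves forwards along a line of Lemma 17, and every other orbit has $I_1=\varnothing$. So we obtain the desired $\ell$-cells for $a$.

*Step 2: comparing summands.* For an integer $C\ge1$, put

$$p_{\lambda,j}(\boldsymbol x)=\partial_k^jP_\lambda(\boldsymbol x,0),\qquad v_\lambda=(C^jp_{\lambda,j})_{0\le j\le d}.$$

By (5) and Taylor's formula, $v_\lambda(a(\boldsymbol x))=\lambda Mv_\lambda(\boldsymbol x)$, where $M$ is upper triangular with $M_{j,j+h}=C^{-h}/h!$. Choose $\theta>1$ with $\theta^2<\lambda/\mu$ for all $\lambda>\mu$ in $\Lambda$. As $M$ tends to the identity for $C\to\infty$, we can fix $C$ such that $\theta^{-1}\|v\|\le\|Mv\|\le\theta\|v\|$ holds for all $v$ in the Euclidean norm.

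Along an orbit, each $v_\lambda$ is always zero or never zero. If $\lambda>\mu$ and both vectors are non-zero, each step multiplies $\|v_\lambda\|/\|v_\mu\|$ by at least $\lambda/(\mu\theta^2)>1$. Let $K=(d+1)|\Lambda|$. Then

$$\|v_\lambda\|^2>K^2\|v_\mu\|^2\tag{6}$$

cuts out a final segment of each orbit if $\lambda>\mu$, and an initial segment if $\lambda<\mu$. So it is a 2-cell.

*Step 3: the cells.* Let $Z$ be the constraint stating that the equation in (1) also holds for $k=0,\dots,k_0-1$. By (5), it is preserved by $a$, and it holds at all times $t\ge k_0$ of every orbit. For $\lambda\in\Lambda$, let $\Phi_\lambda$ be the conjunction of $Z$, of (6) for all $\mu\ne\lambda$, and of

$$p_{\lambda,0}>0,\qquad p_{\lambda,0}\pm C^jp_{\lambda,j}>0\quad(1\le j\le d).\tag{7}$$

Step 1 applies to each inequation in (7), with $R=P_\lambda$ or $R=P_\lambda\pm C^j\partial_k^jP_\lambda$. So by (C2) and $\ell\ge2$, $\Phi_\lambda$ is a finite disjunction of $\ell$-cells.

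If $\Phi_\lambda$ holds, then $\|v_\lambda\|\le(d+1)|p_{\lambda,0}|$. With (6), this gives

$$|p_{\mu,0}|<|p_{\lambda,0}|/|\Lambda|\qquad\text{for all }\mu\ne\lambda.\tag{8}$$

As $Z$ implies $u=\sum_\mu p_{\mu,0}$, we obtain $u>0$.

*Step 4: the exceptions.* On the orbit of $\boldsymbol x$, call a time $t$ *exceptional* if

- $t<k_0$, or
- $t$ is within distance $Cd$ of a complex root of some non-zero polynomial $P_\lambda(\boldsymbol x,\cdot)$, or
- at time $t$, two non-zero vectors $v_\lambda,v_\mu$ with $\lambda\ne\mu$ have a ratio of norms in $[1/K,K]$.

The number of exceptional times is bounded independently of $\boldsymbol x$. For the third kind, this follows from the geometric growth in Step 2.

Let $t$ be a non-exceptional time where $u>0$. Then $Z$ holds, so some $v_\lambda$ is non-zero. The one with the largest norm satisfies (6) for all $\mu\ne\lambda$. Put $P=P_\lambda(\boldsymbol x,\cdot)$. For $j\geq 1$, the quotient $P^{(j)}(t)/P(t)$ is a sum of at most $d^j$ products of $j$ factors $1/(t-\rho)$, where the $\rho$ are roots of $P$. So its absolute value is less than $C^{-j}$.

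By (5), this means $C^j|p_{\lambda,j}|<|p_{\lambda,0}|$ at time $t$. Thus (8) holds again, and $u$ has the sign of $p_{\lambda,0}$. Hence $p_{\lambda,0}>0$, and $\Phi_\lambda$ holds at time $t$. ∎

### Proof of Theorem 19

Let $h(\boldsymbol x)$ be the first layer that $\boldsymbol x$ violates, or $\infty$ if there is none. We regard $\infty$ as neither odd nor even. Let $\chi_1$ state that $h$ is not odd, and let $\chi_2$ state that $h$ is not even. Their conjunction is equivalent to the cell.

Write $h=h(\boldsymbol x)$ and $h'=h(a(\boldsymbol x))$. If $h'<h$, the orbit leaves $I_{h'}$ while staying in $I_{h'-1}$, so $h'$ is even. If $h<h'$, it enters $I_h$ from within $I_{h-1}$, so $h$ is odd. Consequently, if $h'$ is odd then so is $h$, and if $h$ is even then so is $h'$. These are the two implications. ∎

### Proof of Theorem 20

Let $d=2^{\ell-1}$. The variables of $\mathcal T_n$ are $x_0,\dots,x_d$, $b_1,\dots,b_\ell$, $p$, and $e$. In the following table, $1\le i<n+\ell$. Assignments are simultaneous, and unmentioned variables are unchanged.

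| Transition | Guard | Update |
|---|---|---|
| $\mathsf{start}\to\mathsf h_1$ | | $b_1,p,e:=1$; all other variables $:=0$ |
| $\mathsf h_i\to\mathsf h_i$ | $p>0$ | $p:=p-1,\ e:=2e$ |
| $\mathsf h_i\to\mathsf h_{i+1}$ | $p\le0$ | $(b_1,\dots,b_\ell):=(e,b_1,\dots,b_{\ell-1}),\ p:=e,\ e:=1$ |
| $\mathsf h_{n+\ell}\to\mathsf f$ | | $\boldsymbol x:=X(w_1b_1,\dots,w_{\ell-1}b_{\ell-1},c_\ell)$; all other variables $:=0$ |
| $\mathsf f\to\mathsf f$ | $x_0>0$ | the update of $\alpha_d$ |
| $\mathsf f\to\mathsf g$ | $x_0\le0$ | |
| $\mathsf g\to\mathsf g$ | | |

Here, $c_\ell$ is $1$ if $\ell$ is even and $-b_\ell$ if $\ell$ is odd.

After its first step, the run of $\mathcal T_n$ is unique. It reaches $\mathsf h_{n+\ell}$ with $b_i=\mathrm{tow}(n+\ell-i)$. From now on, $b_i$ denotes this value. As $n\ge2$, we have $b_i>2b_{i+1}$. So by Lemma 10, the run performs an $\alpha_d$-step from every hard state. Since $P_{\boldsymbol b}$ has a negative leading coefficient, the run eventually leaves $\mathsf f$ and then stays at $\mathsf g$ forever.

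*Upper bound.* The guard of each loop at $\mathsf h_i$ is 2-monotonic. Accelerate these loops and chain the transitions from $\mathsf{start}$ to $\mathsf h_{n+\ell}$ in order. Since $e$ is reset to 1 after each loop, all update expressions contain boundedly many symbols, and each loop adds boundedly many inequations.

By Theorem 18, an $(\ell+1)$-derivation that does not depend on $n$ captures $\alpha_d$. One of its transitions performs the whole part of the run at $\mathsf f$. Applying **Nonterm** at $\mathsf g$ and chaining a constant number of further times yields an $(\ell+1)$-proof of polynomial size.

*Lower bound.* Consider an $\ell$-proof of size $s$ and an application of its transition from $\mathsf{start}$ to $\omega$. Its unfolding ends at a configuration from which some derived simple loop can be iterated forever. On the run of $\mathcal T_n$, this is only possible at $\mathsf g$. So the unfolding contains the steps from all hard states.

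In the guards of the pieces at $\mathsf f$, substitute 0 for all variables except $\boldsymbol x$. These variables are 0 on the run and are unchanged by the loop, so the results are still $\ell$-cells that imply $x_0>0$. Their polynomials have degree at most $s$ and norm at most $2^s$. Let the integer $M\ge1$ bound the norms of the components of $X$. Then we can take $D=ds$ and $H=(2M)^s$ in Lemma 10.

There is a constant $\kappa$, depending only on $\ell$, such that all $y\ge2^{\kappa s}$ satisfy

$$y>H+2^s\qquad\text{and}\qquad2^y>Hy^D.$$

Indeed, for $\kappa\geq 1$ and such $y$ we have $s\le\log_2y$ and hence $\log_2(Hy^D)=O(\log^2y)$.

Suppose that $b_\ell=\mathrm{tow}(n)\ge2^{\kappa s}$. As $b_i=2^{b_{i+1}}$, condition (2) then holds for every piece. So the unfolding contains $b_\ell-H>2^s$ consecutive uncovered steps, which contradicts Lemma 8. Hence $\mathrm{tow}(n)<2^{\kappa s}$, that is, $s>\mathrm{tow}(n-1)/\kappa$. ∎
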